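# RANDOM TYING IS NOT GAUSSIAN: EXACT LIMITS FOR CONVEX TRAINING IN BOUNDED TIED SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parameter tying lowers the dimension of private training by making $D$ weights share $d$ latent variables. We determine what this costs when slots and signs are uniformly random, the latent variables are bounded, and the loss is convex and Lipschitz. The results hold as $d\to\infty$ with $\log D\le d^{o(1)}$. Their error is $o(G\sqrt d+w)$, where $G$ is the Lipschitz constant and $w$ is the Gaussian width of the gradients. For every differentiable such loss with weight decay, we show that tying is equivalent to adding independent random penalties to the untied coordinates. No incoherence or separability is required. When no $d$ coordinates carry a fixed share of the maximal gradient energy, the optimum has an explicit variational formula over laws on the real line. This is a counterpart of the convex Gaussian min-max theorem for matrices with one nonzero per row, and its answer differs from the Gaussian one. For uniformly pointed cones of such spread constraints, a random tie reaches feasibility whenever $d$ exceeds the Gaussian threshold by a constant factor. On some of these cones, any fixed fraction of that threshold suffices.

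## 1 INTRODUCTION

Private federated fine-tuning pays for each trainable coordinate in noise and in communication. Uni-LoRA (Li et al., 2025) reduces their number by hashing the LoRA weights into shared slots. FedTIE (Anonymous, 2027) adds signs and chooses the slots from a private warm-up. Its convergence analysis leaves one term unevaluated: the gap between the best loss in the tied space and the best loss overall. Its ablation also reports a large loss of accuracy when the tie is random.

These observations lead to a basic question. *What is the best loss available in a random tied space?* The answer is the baseline against which any selection rule has to justify its privacy cost.

For dense Gaussian subspaces and convex losses, Gordon's comparison theorem gives an exact answer. A tie has one nonzero per row, so that comparison is unavailable. The usual methods for sparse random graphs do not apply directly either, since a general loss couples all $D$ weights at once.

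We answer the question for convex Lipschitz losses and bounded latent variables. Our contributions are as follows.

- **An exact description of random tying.** For differentiable losses with weight decay, the tied optimum is asymptotically that of an untied problem with i.i.d. compound Poisson penalties. That problem also predicts other convex losses of the trained model, such as held-out or per-client losses (Theorem 1).
- **An explicit formula and a non-Gaussian transition.** For spread gradients, the optimum is a variational problem over one scalar law (Theorem 2). For uniformly pointed cones of spread constraints, ties match the Gaussian threshold and can beat it by any constant factor (Corollary 3). For concentrated gradients they can be strictly worse.
- **Consequences for privacy.** With enough records, federated private gradient descent attains the predicted value. A selected tie must be $\Omega(d)$ nats from the random one to improve it at leading order (Corollary 4).

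## 2 RELATED WORK

**Training in Random Subspaces.** Li et al. (2018) measured the dimension at which subspace training succeeds. Larsen et al. (2022) and Cheng et al. (2026) relate this transition to Gaussian width and statistical dimension. The underlying exact results concern Gaussian or rotation-invariant maps (Gordon, 1988; Stojnic, 2013; Amelunxen et al., 2014; Thrampoulidis et al., 2015). Oymak & Tropp (2018) extend the transition to matrices with independent entries and bounded normalized moments. Ties are outside these classes.

**Hashing and Sparse Random Optimization.** The transpose of a random signed tie is CountSketch (Charikar et al., 2002). Bourgain et al. (2015) give sufficient conditions, with logarithmic losses, for sparse maps to embed general sets. The exact results known to us concern a fixed sketch size (Ahfock et al., 2021), spectral statistics (Au et al., 2021), or ridge regression under a freeness assumption (Patil & LeJeune, 2024).

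Our fixed-point equation has the form of a cavity equation (Mézard & Parisi, 2003). Its analysis on a tree follows the objective method (Aldous & Steele, 2004; Aldous & Bandyopadhyay, 2005). Counting in graph covers was connected to such equations by Vontobel (2013). The new step is Proposition 9. It compares a single arbitrary convex loss with many jointly hashed copies by counting transcripts of a quantized optimizer.

## 3 METHOD

### 3.1 PRELIMINARIES AND MOTIVATION

**Random ties.** Independently for each $i\le D$, draw a uniform slot $\pi(i)\in[d]$ and a uniform sign $\sigma_i$. Set $(P\theta)_i=\sigma_i\theta_{\pi(i)}$. Normalizing the nonempty columns gives an isometric tied embedding with the same range. We study

$$\Phi=\min_{\theta\in[-1,1]^d}\ f(P\theta)+\sum_{j\le d}r(\theta_j),\qquad r(u)=\tfrac{\lambda}{2}u^2,\tag{1}$$

where $f:\mathbb R^D\to\mathbb R$ is convex and $\lambda\in[0,1]$ is fixed.

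**Normalization.** Let $\mathcal Y$ be a compact convex set containing all subgradients of $f$. With $g$ standard Gaussian, assume

$$\sup_{y\in\mathcal Y}\|y\|_2^2\le d,\qquad \mathbb E\sup_{y\in\mathcal Y}\langle y,g\rangle\le d.\tag{2}$$

This only fixes the scale. A loss with Lipschitz constant $G$ and gradient width $w$ satisfies Eq. 2 after multiplication by $d/(G\sqrt d+w)$.

All statements concern sequences of instances satisfying Eq. 2, with $d\to\infty$ and $\log D\le d^{o(1)}$. This includes both $D\asymp d$ and $D\gg d$.

### 3.2 THE DECOUPLED PROBLEM

Let $\mathcal K$ be the set of convex $\sqrt d$-Lipschitz functions on $[-1,1]$ that vanish at zero. Let $\Lambda$ be a measure of mass $D/d$ on $\mathcal K$, invariant under the reflection $\psi(u)\mapsto\psi(-u)$. For a Poisson process $\Pi$ with intensity $\Lambda$, define

$$\varphi=r+\sum_{\psi\in\Pi}\psi,\qquad m=\arg\min_{[-1,1]}\varphi .$$

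Take $\lambda>0$, so that minimizers are unique. Give the coordinates independent copies $\varphi_1,\dots,\varphi_D$ and solve

$$X=\arg\min_{x\in[-1,1]^D}\ f(x)+\sum_i\varphi_i(x_i).\tag{3}$$

The cost of holding coordinate $i$ at $u$ is

$$\psi_i(u)=\min_{x\in[-1,1]^D,\ x_i=u}\Big\{f(x)+\sum_{l\ne i}\varphi_l(x_l)\Big\}-\text{const},$$

with the constant chosen so that $\psi_i(0)=0$. Call $\Lambda$ *consistent* if, for an independent uniform sign $\sigma$,

$$\Lambda=\frac1d\sum_{i=1}^D\operatorname{Law}\big(\psi_i(\sigma\,\cdot)\big).\tag{4}$$

Thus $\varphi_i$ represents the total cost that coordinate $i$ imposes on the other members of its slot.

## 4 MAIN RESULTS

### 4.1 GENERAL LOSSES

**Theorem 1 (Decoupling).** *Let $f$ be differentiable and $\lambda>0$. A consistent $\Lambda$ exists. For every consistent $\Lambda$, put*

$$B=\mathbb Ef(X)+d\,\mathbb Er(m).$$

*Then $\mathbb E\Phi=B+o(d)$. For each $\epsilon>0$ and all large $d$,*

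$$\Pr(|\Phi-B|>\epsilon d)\le4e^{-\epsilon^2d/64}.$$

*Moreover, let $\theta^*$ minimize Eq. 1, and let $\ell$ be any convex function with subgradients in $\mathcal Y$, chosen independently of $P$. Then $(\ell(P\theta^*)-\mathbb E\ell(X))/d\to0$ in probability.*

No bound on the smoothness of $f$ is needed. A nondifferentiable loss can be mollified with arbitrarily small uniform error and with its gradients still in $\mathcal Y$. The theorem therefore determines its optimal value too.

### 4.2 SPREAD GRADIENTS

Call $\mathcal Y$ *spread* if

$$\sup_{y\in\mathcal Y}\max_{|I|\le d}\sum_{i\in I}y_i^2=o(d).$$

For a symmetric law $\nu$ on $[-1,1]$, let $\gamma(\nu)$ be the largest value of $\mathbb E[mg]$ over couplings of $m\sim\nu$ with a standard Gaussian. Define

$$\mathcal G(\nu)=\mathbb E_{\mathbf m\sim\nu^{\otimes D}}\ \min_{\|z\|_2\le\gamma(\nu)\sqrt d}f(\mathbf m+z)\ +\ d\int r\,d\nu.\tag{5}$$

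**Theorem 2 (Variational formula).** *If $\mathcal Y$ is spread, then for every convex $f$ with subgradients in $\mathcal Y$ and every $\lambda\in[0,1]$,*

$$\Phi=\inf_\nu\mathcal G(\nu)+o(d)$$

*in expectation and in probability.*

Training in a random tie therefore amounts to choosing a distribution of weights, drawing all weights independently from it, and making the best correction of length $\gamma(\nu)\sqrt d$. In a Gaussian subspace, a fixed latent vector always produces Gaussian weights. A tie lets the optimizer choose their law, and this moves the phase transition.

To see how, let $Y$ be a compact convex set of constraint vectors. Assume it is *uniformly pointed*: $c\le\|y\|_2\le1$ on $Y$ for a fixed $c>0$. Training succeeds if it finds $x$ with $\langle y,x\rangle>0$ for all $y\in Y$.

Let $d_G$ be the statistical dimension of the cone generated by $Y$, that is, the expected squared norm of the projection of $g$ onto it. Fix $\beta\in(0,1)$. With probability tending to one, a Gaussian subspace succeeds if $d_G\le(1-\beta)d$ and fails if $d_G\ge(1+\beta)d$ (Amelunxen et al., 2014). For a tie, define

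$$\operatorname{margin}=\frac1{\sqrt d}\max_{\theta\in[-1,1]^d}\min_{y\in Y}\langle y,P\theta\rangle,\qquad
\Delta=\sup_\nu\Big\{\gamma(\nu)-\frac1{\sqrt d}\,\mathbb E\max_{y\in Y}\frac{\langle y,\mathbf m\rangle}{\|y\|_2}\Big\}\ge0.$$

**Corollary 3 (Phase transition).** *Suppose $Y$ is uniformly pointed, $\sqrt d\,Y$ is spread, and $d_G=O(d)$. With probability tending to one,*

$$c\Delta-o(1)\le\operatorname{margin}\le\Delta+o(1).$$

1. *If $d_G\le(1-\beta)d$, then $\Delta$ is bounded below by a positive constant depending only on $\beta$.*
2. *For every $\kappa$, there are such instances with $d_G\ge\kappa d$ and $\liminf\Delta>0$.*

**Can the spread condition be dropped?** Take $f(x)=\sum_{i\le d/2}|x_i-\frac12|$ and $\lambda=0$. A Gaussian subspace of dimension $d$ contains a zero of $f$ almost surely. For $\nu$ uniform on $\{\pm1\}$, Eq. 5 is $o(d)$, because $5/8<2/\pi=\gamma(\nu)^2$.

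However, an asymptotic fraction $e^{-1/2}/16$ of the slots contain exactly two active coordinates, with opposite signs. Each such slot costs at least $1$. Here tying is strictly worse than a Gaussian subspace, and Theorem 1 is needed to describe it.

### 4.3 PRIVATE FEDERATED TRAINING

**Corollary 4.** *Let $f$ average $n$ convex record losses with subgradients in $\mathcal Y$, held by $K$ clients. Treat the denominator $n$ as a public constant, and let $\varepsilon_p\le1$ and $\delta_p\le1/2$.*

1. *Suppose $n\varepsilon_p/\sqrt{Kd\log(1/\delta_p)}\to\infty$. For each $\epsilon>0$, latent gradient descent with coordinatewise clipping and Gaussian noise reaches objective value at most $\Phi+7\epsilon d$ with probability tending to one. It uses a number of rounds depending only on $\epsilon$, and its full transcript is sample-level $(\varepsilon_p,\delta_p)$-DP.*
2. *If a selected tie has relative entropy at most $I$ from the uniform tie, its expected optimum is at least $\mathbb E\Phi-C\sqrt{dI}$, with $C$ absolute.*

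**Scope of the guarantees.** The results use convexity and the bound on $\theta$. They cover linearized fine-tuning with a convex Lipschitz loss, but not the full bilinear LoRA objective. They do not evaluate FedTIE's learned assignment. We give no rate for the $o(d)$ terms, and we do not claim that $\Lambda$ is unique.

## 5 CONCLUSION

For convex Lipschitz losses and bounded latent variables, the cost of random tying has an exact asymptotic description. Concentrated gradients produce collisions, which act as random penalties. Spread gradients give a formula of Gaussian type with a freely chosen weight distribution. This supplies a precise baseline for private selection of a tied space.

## REFERENCES

- D. Ahfock, W. Astle, and S. Richardson. Statistical properties of sketching algorithms. *Biometrika*, 2021.
- D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. *Ann. Appl. Probab.*, 2005.
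- D. Aldous and J. M. Steele. The objective method. In *Probability on Discrete Structures*, 2004.
- D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge. *Information and Inference*, 2014.
- Anonymous. Privacy needs the right space: Rethinking federated LoRA beyond rank. Submitted to ICLR, 2027.
- B. Au, G. Cébron, A. Dahlqvist, F. Gabriel, and C. Male. Freeness over the diagonal for large random matrices. *Ann. Probab.*, 2021.
- J. Bourgain, S. Dirksen, and J. Nelson. Toward a unified theory of sparse dimensionality reduction in Euclidean space. *GAFA*, 2015.
- M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- A. Cheng, A. Eslamian, J. Cheng, M. Zargham, and Q. Cheng. Predicting when random low-dimensional reparameterizations train neural networks. arXiv:2608.12597, 2026.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*, 1988.
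- B. Larsen, S. Fort, N. Becker, and S. Ganguli. How many degrees of freedom do we need to train deep networks. *ICLR*, 2022.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- C. Li, H. Farkhoor, R. Liu, and J. Yosinski. Measuring the intrinsic dimension of objective landscapes. *ICLR*, 2018.
- K. Li, S. Han, Q. Su, W. Li, Z. Cai, and S. Ji. Uni-LoRA: One vector is all you need. arXiv:2506.00799, 2025.
- M. Mézard and G. Parisi. The cavity method at zero temperature. *J. Stat. Phys.*, 2003.
- S. Oymak and J. Tropp. Universality laws for randomized dimension reduction, with applications. *Information and Inference*, 2018.
- P. Patil and D. LeJeune. Asymptotically free sketched ridge ensembles. *ICLR*, 2024.
- M. Stojnic. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291, 2013.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
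- C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.
- P. Vontobel. Counting in graph covers. *IEEE Trans. Inf. Theory*, 2013.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A ANALYSIS OF THE RANDOM EMBEDDING

Let $f^*$ be the convex conjugate of $f$, and put $r^*(h)=\max_{|u|\le1}\{hu-r(u)\}$. The function $r^*$ is even, nonnegative and $1$-Lipschitz. The minimax theorem gives

$$\Phi=\max_{y\in\mathcal Y}\Big\{-f^*(y)-\sum_jr^*\big((P^\top y)_j\big)\Big\}.\tag{6}$$

We use Talagrand's (1995) convex distance inequality in the following form. Let $Z$ be a function of independent variables. Suppose that for every $\xi$ there are weights $c_i\ge0$, with $\sum c_i^2\le V$, such that $Z(\xi')\ge Z(\xi)-\sum_ic_i\mathbf 1\{\xi_i\ne\xi_i'\}$ for all $\xi'$. Then $\Pr(|Z-\operatorname{med}Z|\ge t)\le4e^{-t^2/(4V)}$.

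**Lemma 5 (Concentration).** *The bound $\Pr(|Z-\operatorname{med}Z|\ge t)\le4e^{-t^2/(16d)}$ holds for $Z=\Phi$. It also holds for any convex function, with subgradients in $\mathcal Y$, of independent variables in $[-1,1]$. In both cases $\mathbb E|Z-\operatorname{med}Z|=O(\sqrt d)$.*

*Proof.* Reassigning coordinate $i$ changes $P^\top y$ by at most $2|y_i|$ in $\ell_1$. Take $c_i=2|y_i|$ with $y$ optimal in Eq. 6. In the second case, take $y$ to be a subgradient. □

**Lemma 6 (Small multipliers).** *There is a function $\omega$ on $(0,1]$, tending to zero at zero, with the following property. If the $\zeta_i$ are independent and centered, $|\zeta_i|\le1$, and $\mathbb E|\zeta_i|\le p$, then $\mathbb E\sup_{y\in\mathcal Y}\langle y,\zeta\rangle\le\omega(p)d$.*

*Proof.* Choose $t$ with $\Pr(|g_i|>t)=p$. Put $s_i=\operatorname{sign}(g_i)\mathbf 1\{|g_i|>t\}$ and $\omega(p)=1/\mathbb E[\,|g_i|\mid|g_i|>t\,]$.

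Bounding a convex function $\chi$ by its chords on $[-1,0]$ and $[0,1]$ gives $\mathbb E\chi(\zeta_i)\le\mathbb E\chi(s_i)$. We may therefore replace $\zeta$ by $s$, one coordinate at a time. Since $s=\omega(p)\mathbb E[g\mid s]$, Jensen's inequality and Eq. 2 finish the proof. □

**Lemma 7 (Slot sums).** *There is an absolute $C_0$, and for each $\epsilon>0$ a number $R=R(\epsilon)$, such that with probability tending to one, uniformly in $D$ and $\mathcal Y$, every $y\in\mathcal Y$ satisfies*

$$\|P^\top y\|_1\le C_0d,\qquad\sum_j\big(|(P^\top y)_j|-R\big)_+\le\epsilon d.$$

*Proof.* Fix $p\in(0,1]$. There are at most $(2e/p)^{pd}$ vectors $s\in\{0,\pm1\}^d$ with at most $pd$ nonzeros. For each, the entries of $Ps$ satisfy Lemma 6. By Lemma 5 and a union bound, with probability tending to one,

$$\max_s\sup_y\langle P^\top y,s\rangle\le d\Big(\omega(p)+C\sqrt{p\log(2e/p)}\Big).$$

The case $p=1$ is the first claim. It implies that at most $C_0d/R$ entries of $P^\top y$ exceed $R$ in absolute value. Now use $p=C_0/R$ with $R$ large. □

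For the next lemma and Appendix B, fix $\epsilon$ with $1/\epsilon$ an integer, and let $R=R(\epsilon)$. Choose $\eta\le\epsilon/(R+2)^2$ with $1/\eta$ an integer, and set $T=1/(\eta\epsilon)$. Bars denote averages over $t\le T$.

**Lemma 8 (Inexact descent).** *Let $\theta^1=0$, let $\theta^{t+1}$ be the projection of $\theta^t-\eta q^t$ onto $[-1,1]^d$, and let $y^t\in\partial f(P\theta^t)$. Suppose*

$$\|q^t\|_2^2\le(R+2)^2d,\qquad\|q^t-P^\top y^t-\lambda\theta^t\|_1\le3\epsilon d.$$

*Then the objective of Eq. 1 at $\bar\theta$ exceeds the objective of Eq. 6 at $\bar y$ by at most $7\epsilon d$.*

*Proof.* For every $\theta$ in the box, the projected gradient regret bound (Zinkevich, 2003) gives

$$\frac1T\sum_t\langle q^t,\theta^t-\theta\rangle\le\frac d{2\eta T}+\frac{\eta(R+2)^2d}2\le\epsilon d.$$

Replacing $q^t$ by $P^\top y^t+\lambda\theta^t$ costs at most $6\epsilon d$. Use convexity of $r$ and the identity $\langle y^t,P\theta^t\rangle=f(P\theta^t)+f^*(y^t)$. Then apply Jensen's inequality and minimize over $\theta$. □

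## B COMPARISON WITH MANY COPIES

Take $N$ copies of the model, with total loss $\sum_{k\le N}f(x^k)$. Hash all $ND$ coordinates uniformly into $Nd$ common slots, with uniform signs. Call this the *$N$-lift*, and let $\Phi_N$ be its optimum. It satisfies Eq. 2 with $Nd$ in place of $d$, so Appendix A applies to it.

**Proposition 9.** $\ \sup_{N\ge1}|\mathbb E\Phi_N/N-\mathbb E\Phi|=o(d)$.

*Proof.* The plan is to show that the lift imitates $N$ typical single systems with probability at least $e^{-N\cdot o(d)}$. Concentration then forces the typical values to agree.

*Step 1: a quantized optimizer.* Fix a choice of subgradient $y(x)\in\partial f(x)$. Consider the grid consisting of zero and the numbers

$$\pm\tfrac\epsilon2\sqrt{d/D}\,(1+\tfrac\epsilon2)^k,\qquad k=0,1,\dots,$$

stopped once it covers $[-\sqrt d,\sqrt d]$. It has $O_\epsilon(\log2D)$ points.

At step $t$, put $x^t=P\theta^t$ and $y^t=y(x^t)$. Round the entries of $y^t$ to adjacent grid points, independently and without bias, obtaining $\hat y^t$. The rounding uses a seed independent of the tie. Let $q_j^t$ be the multiple of $\epsilon$ nearest to

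$$\operatorname{clip}_{[-R,R]}\big((P^\top\hat y^t)_j\big)+\lambda\theta_j^t,$$

and update as in Lemma 8. All $\theta_j^t$ lie in $\eta\epsilon\mathbb Z\cap[-1,1]$. Run the same rule in the lift, with independent seeds for the copies.

In the lift, the squared lengths of the rounding intervals at one step sum to at most $\epsilon^2Nd/2$. Condition on the tie and the past. Hoeffding's inequality and a union bound over $2^{Nd}$ sign vectors give

$$\Pr\Big(\max_t\|P^\top(\hat y^t-y^t)\|_1>\epsilon Nd\Big)\le T2^{Nd}e^{-4Nd}\le Te^{-3Nd}.\tag{7}$$

For the single system, let $\mu=\operatorname{med}\Phi$ and define the slot costs

$$A=\sum_jr(\bar\theta_j),\qquad A^*=\sum_jr^*\Big(\frac1T\sum_t(P^\top\hat y^t)_j\Big).$$

By Lemmas 5, 7 and 8 and Eq. 7, for large $d$ we have, with probability at least $1/2$,

$$f(\bar x)+A\le\mu+8\epsilon d,\qquad-f^*(\bar y)-A^*\ge\mu-9\epsilon d.\tag{8}$$

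*Step 2: transcripts.* The *label* of coordinate $i$ is $(x_i^t,\hat y_i^t)_{t\le T}$. The number of possible labels is $Q=O_\epsilon((\log2D)^T)=d^{o(1)}$. A *transcript* assigns a label to each coordinate. It determines $\bar x$ and $\bar y$.

Call a transcript *valid* for a seed if that seed rounds $y(x^t)$ to $\hat y^t$ for every $t$. Call it *compatible* with a tie if the slot recursion, fed the transcript's $\hat y^t$, produces $P\theta^t=x^t$ for every $t$.

Validity does not involve the tie. Compatibility does not involve $f$ or the seed, and it can be checked slot by slot. By induction on $t$, each tie and seed admit exactly one valid and compatible transcript, namely that of the actual run. The same holds in the lift.

Classify runs by their label counts and by $\lceil A\rceil$ and $\lceil A^*\rceil$. Since $0\le A\le d$ and $0\le A^*\le2\sqrt{dD}$, there are $e^{o(d)}$ classes. Some class therefore occurs together with Eq. 8 with probability at least $e^{-o(d)}$. Let $A_0$ and $A_0^*$ be its two integers.

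Let $\mathcal C$ be the set of transcripts that have the label counts of this class and satisfy

$$f(\bar x)+A_0\le\mu+8\epsilon d+1,\qquad-f^*(\bar y)-A_0^*\ge\mu-9\epsilon d-1.\tag{9}$$

For $\tau\in\mathcal C$, let $W$ be the probability that a random tie is compatible with $\tau$ and has slot costs at most $A_0$ and $A_0^*$. The tie is exchangeable in the coordinates, so $W$ is the same for all $\tau\in\mathcal C$. Put $V=\sum_{\tau\in\mathcal C}\Pr(\tau\text{ is valid})$. Independence of tie and seed gives

$$VW\ge e^{-o(d)}.\tag{10}$$

*Step 3: counting in the lift.* Fix $(\tau^1,\dots,\tau^N)\in\mathcal C^N$, and divide the slots into $N$ blocks of size $d$. Let $\mathcal E$ be the event that each block receives exactly the label counts of one transcript in $\mathcal C$. The coordinates may come from any copies.

A label with count $k\ge1$ is split evenly among the blocks with probability

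$$\frac{\Pr(\operatorname{Poi}(k)=k)^N}{\Pr(\operatorname{Poi}(Nk)=Nk)}\ge(3\sqrt D)^{-N}.$$

Hence $\Pr(\mathcal E)\ge(3\sqrt D)^{-NQ}$.

Given an assignment to blocks in $\mathcal E$, the blocks carry independent uniform ties. With conditional probability at least $W^N$, the lifted tie is therefore compatible and has slot costs at most $NA_0$ and $NA_0^*$.

Multiply by the probability of validity and sum over $\mathcal C^N$. The events being summed are disjoint, by uniqueness of the transcript. Thus the lifted run has its transcript in $\mathcal C^N$, with these slot costs, with probability at least

$$(VW)^N(3\sqrt D)^{-NQ}\ge e^{-N\cdot o(d)}.$$

The $o(d)$ term does not depend on $N$.

*Step 4: concentration.* For large $d$ and all $N$, this probability exceeds $Te^{-3Nd}+4e^{-\epsilon^2Nd/16}$. Some such run therefore avoids the event in Eq. 7 and has $|\Phi_N-\operatorname{med}\Phi_N|\le\epsilon Nd$.

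For that run, summing Eq. 9 over the copies bounds $\Phi_N$ from above by Eq. 1 and from below by Eq. 6. We obtain $|\Phi_N/N-\mu|\le10\epsilon d+1$. Lemma 5 converts medians to means, and $\epsilon$ was arbitrary. □

## C PROOF OF THEOREM 1

### C.1 EXISTENCE AND DUALITY

The set $\mathcal K$ is compact in the uniform norm. Its reflection-invariant measures of mass $D/d$ therefore form a weakly compact convex set. Each $\psi_i$ lies in $\mathcal K$ and depends continuously on the penalties. The right side of Eq. 4 is thus a continuous self-map of this set, and the Schauder–Tychonoff theorem gives a consistent $\Lambda$.

Fix any consistent $\Lambda$ and write $U=\nabla f(X)$. The definition of $\psi_i(u)$ extends to all real $u$. At each point, this convex function is touched from above by a differentiable one, obtained by freezing the other coordinates. Hence $\psi_i$ is differentiable, and

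$$X_i=\arg\min(\varphi_i+\psi_i),\qquad U_i=\psi_i'(X_i).\tag{11}$$

Let $\Pi_i$ be the Poisson process defining $\varphi_i$. It is independent of $\psi_i$. The Mecke formula for Poisson processes and Eq. 4 give

$$d\,\mathbb E\sum_{\psi\in\Pi}F(\psi,\Pi\setminus\psi)=\sum_i\mathbb EF(\psi_i,\Pi_i)\tag{12}$$

for integrable $F$ invariant under simultaneous reflection of its arguments.

Put $h=\sum_{\psi\in\Pi}\psi'(m)$. Eq. 12 gives $d\,\mathbb E[mh]=\mathbb E\langle X,U\rangle$. Optimality of $m$ gives $r(m)+r^*(h)=-mh$. Also $f(X)+f^*(U)=\langle X,U\rangle$. Consequently

$$B=-\mathbb Ef^*(U)-d\,\mathbb Er^*(h).\tag{13}$$

### C.2 THE LIMIT OF THE LIFTS

**Lemma 10.** *Fix $d$, $D$, a differentiable $f$, and $\lambda>0$. As $N\to\infty$, $\mathbb E\Phi_N/N\to B$. If $x^1,\dots,x^N$ are the optimal weights in the lift, then $N^{-1}\sum_k\mathbb E\ell(x^k)\to\mathbb E\ell(X)$.*

*Proof.* View the lift as a bipartite graph of copies and slots. Each edge carries a coordinate index and a sign. Neighborhoods of fixed depth converge in total variation to those of a tree. In this tree, a copy has one edge for each index. A slot has, besides any parent edge, independently $\operatorname{Poi}(1/(2d))$ edges of each index and sign.

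*Step 1: messages.* Put independent messages at depth $L$, with the law of $\varphi$ at slots and of $\psi_i$ at copies whose parent edge has index $i$. Propagate them toward the root by the formulas of Section 3.2, reflecting across negative edges. By Eq. 4, these joint laws are consistent in $L$. Kolmogorov's theorem defines messages on the whole tree.

Given the tree, messages from disjoint branches are independent, and the conditional law of each depends only on its own branch.

For a tree rooted at a slot, define $m^\circ=\mathbb E[m\mid\text{tree}]$. For a tree rooted at a copy, define $X^\circ=\mathbb E[X\mid\text{tree}]$ and $U^\circ=\mathbb E[U\mid\text{tree}]$. By the Mecke formula, moving the root to a neighbor preserves null sets. These functions can therefore also be evaluated at neighbors.

By Eq. 11, the weight and the gradient on an edge are functions of the two messages arriving from its two sides. Given the tree, those messages have the same product law whichever endpoint is the root. Therefore, almost surely,

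$$X_i^\circ=\sigma_i\,m^\circ(\text{slot of }i),\qquad
\mathbb E[h\mid\text{tree}]=\sum_e\sigma_e\,U^\circ_{i(e)}(\text{copy of }e).\tag{14}$$

The sum runs over the edges of the root slot.

*Step 2: primal and dual points.* Let $m^{(L)}$ and $U^{(L)}$ be the conditional expectations of $m$ and $U$ given the tree to depth $L$. They converge almost surely to $m^\circ$ and $U^\circ$.

In the lift, evaluate $m^{(L)}$ at every slot and $U^{(L)}$ at every copy. Where the neighborhood is not a tree, use $0$ and $\nabla f(0)$. This gives feasible points for Eqs. 1 and 6. Each term of either objective is bounded by a constant or by a constant times a slot degree, so the terms are uniformly integrable.

Let $N\to\infty$ and then $L\to\infty$. Eqs. 13 and 14 and Jensen's inequality give

$$\limsup_N\mathbb E\Phi_N/N\le\mathbb Ef(X^\circ)+d\,\mathbb Er(m^\circ)\le B,$$

$$\liminf_N\mathbb E\Phi_N/N\ge-\mathbb Ef^*(U)-d\,\mathbb Er^*(\mathbb E[h\mid\text{tree}])\ge B.$$

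*Step 3: the minimizer.* Equality must hold in Jensen's inequality for the strictly convex $r$. Thus $m$ is determined by the tree. Moving the root gives $X=X^\circ$.

The primal points above have expected excess objective $o(N)$ in the iterated limit. By strong convexity, their expected squared distance from the minimizer is $o(N)$. Since $\ell$ is Lipschitz and slot degrees have bounded second moments, Cauchy–Schwarz gives the second claim. □

### C.3 COMPLETING THE PROOF

Proposition 9 and Lemma 10 give $\mathbb E\Phi=B+o(d)$. Lemma 5 gives the tail bound.

For the last claim, let $\Phi(t)$ and $\theta_t$ be the optimum and minimizer for $f+t\ell$, with $t\in[0,1]$. For $t>0$,

$$\ell(P\theta_t)\le\frac{\Phi(t)-\Phi(0)}t\le\ell(P\theta_0).$$

On the event of Lemma 7, strong convexity gives

$$\tfrac\lambda2\|\theta_t-\theta_0\|_2^2\le t\big(\ell(P\theta_0)-\ell(P\theta_t)\big)\le2C_0td.$$

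On the same event,

$$\ell(P\theta_0)-\ell(P\theta_t)\le R\sqrt d\,\|\theta_t-\theta_0\|_2+2\epsilon d.$$

For a small fixed $t=t(\epsilon,\lambda)$, the value $\ell(P\theta_0)$ is therefore within $3\epsilon d$ of the difference quotient. The same holds for the average over copies in the lift.

Apply Lemma 5 and Proposition 9 to both objectives, dividing the perturbed one by $1+t$. The two difference quotients then concentrate around values that differ by $o(d)$. Let $N\to\infty$, use Lemma 10, and then let $\epsilon\to0$. □

## D PROOF OF THEOREM 2

Mollifying $f$ changes both sides arbitrarily little. Raising $\lambda$ from $0$ to $\epsilon$ changes them by at most $\epsilon d/2$. We may therefore assume that Theorem 1 applies. It remains to show that $B=\inf_\nu\mathcal G(\nu)+o(d)$.

By the spread condition, there is a positive sequence $a\to0$ with

$$\sum_iy_i^2\mathbf 1\{|y_i|>a\}\le a^2d\qquad(y\in\mathcal Y).\tag{15}$$

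### D.1 A GRADIENT ENTRY FORGETS ITS OWN PENALTY

**Lemma 11.** *Let $\chi_i$ be i.i.d. continuous strongly convex functions on $[-1,1]$ or on $\mathbb R$. Let $y$ be the gradient of $f$ at the minimizer of $f(x)+\sum_i\chi_i(x_i)$. Put $\tilde y_i=\mathbb E[y_i\mid\chi_l,\ l\ne i]$. Then*

$$\mathbb E\|y-\tilde y\|_2^2=O(ad),\qquad\sum_i\mathbb E\,\tilde y_i^2\mathbf 1\{|\tilde y_i|>2a\}\le4a^2d.$$

*The compound Poisson law with intensity $d^{-1}\sum_i\operatorname{Law}(\sigma\tilde y_i)$ is within $o(1)$, in the Wasserstein distance $W_2$, of $\mathcal N(0,\mathbb E\|\tilde y\|_2^2/d)$.*

*Proof.* Let $q_i(t)=\arg\min_u\{\chi_i(u)+tu\}$, which is nonincreasing in $t$. Define $\psi_i$ from the other penalties as before. Then $x_i=q_i(y_i)$ and $y_i=\psi_i'(x_i)$. Monotonicity gives

$$y_i>t\iff\psi_i'(q_i(t))>t.$$

Given the other penalties, $\mathbf 1\{y_i>t\}$ is thus a nondecreasing function of $q_i(t)$.

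Resample $\chi_i$, and mark the resulting quantities with a dagger. Put $e_i(t)=\mathbb E[\operatorname{sign}(q_i(t)-q_i^\dagger(t))\mid\chi_i]$. By monotonicity and exchangeability,

$$\mathbb E\big|\mathbf 1\{y_i>t\}-\mathbf 1\{y_i^\dagger>t\}\big|=2\,\mathbb E\big[\mathbf 1\{y_i>t\}\,e_i(t)\big].$$

The random functions $L_i(v)=\int_{-a}^a\mathbf 1\{v>t\}e_i(t)\,dt$ are independent, centered and $1$-Lipschitz. Write $[\cdot]_a$ for clipping to $[-a,a]$. Integrating over $t$ gives

$$\sum_i\mathbb E\big|[y_i]_a-[y_i^\dagger]_a\big|\le2\,\mathbb E\sup_{v\in\mathcal Y}\sum_iL_i(v_i)\le4\,\mathbb E\sup_{v\in\mathcal Y}\sum_i\sigma_iv_i\le4\omega(1)d.$$

The middle step is symmetrization followed by the Rademacher contraction principle (Ledoux & Talagrand, 1991, Section 4.2). With Eq. 15, we get

$$2\,\mathbb E\|y-\tilde y\|_2^2=\sum_i\mathbb E(y_i-y_i^\dagger)^2\le6a^2d+24a\,\omega(1)d.$$

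The second bound follows from $v^2\mathbf 1\{|v|>2a\}\le4(|v|-a)_+^2$, Jensen's inequality and Eq. 15. It is Lindeberg's condition for the compound Poisson law. The variance of that law is at most one. Along any subsequence on which it converges, we have weak convergence and convergence of second moments, hence convergence in $W_2$. □

We will also use the dual form

$$\min_{\|z\|_2\le\rho}f(\mathbf m+z)=\max_{v\in\mathcal Y}\{\langle v,\mathbf m\rangle-f^*(v)-\rho\|v\|_2\}.\tag{16}$$

### D.2 LOWER BOUND

Let $m_i=\arg\min\varphi_i$. These variables are i.i.d. with a symmetric law $\nu$. Put $\mathbf m=(m_i)$ and $\rho=\gamma(\nu)\sqrt d$. For fixed $b>0$, define

$$F_b(\mathbf m)=\min_x\Big\{f(x)+\frac{\|x-\mathbf m\|_2^2}{2b}\Big\}=\max_{v\in\mathcal Y}\Big\{\langle v,\mathbf m\rangle-f^*(v)-\frac b2\|v\|_2^2\Big\}.$$

The maximizer $v$ is the gradient of $f$ at the minimizer, so Lemma 11 applies to it.

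Strong convexity gives $|X_i-m_i|\le|U_i|/\lambda$, and hence $\|X-\mathbf m\|_2\le\sqrt d/\lambda$. Also $\tilde v_i$ is independent of the centered variable $m_i$. Therefore

$$\mathbb E\langle v,\mathbf m-X\rangle=-\mathbb E\langle\tilde v,X\rangle+o(d).$$

Mark the points of $\Pi$ so that their intensity is $d^{-1}\sum_i\operatorname{Law}(\psi_i(\sigma\cdot),\sigma\tilde v_i)$. Let $\xi$ be the sum of the marks. The marked form of Eq. 12 gives $\mathbb E\langle\tilde v,X\rangle=d\,\mathbb E[m\xi]$. By Lemma 11, $\xi$ is asymptotically Gaussian. The definition of $\gamma$ then gives

$$-d\,\mathbb E[m\xi]\le\rho\,(\mathbb E\|v\|_2^2)^{1/2}+o(d)\le\frac b2\mathbb E\|v\|_2^2+\frac{\rho^2}{2b}+o(d).$$

Since $f(X)\ge\langle v,X\rangle-f^*(v)$, it follows that

$$\mathbb Ef(X)\ge\mathbb EF_b(\mathbf m)-\frac{\rho^2}{2b}-o(d).\tag{17}$$

Take $1/\epsilon$ an integer and let $b$ range over $\{\epsilon,2\epsilon,\dots,1/\epsilon\}$. For each $v\in\mathcal Y$, some such $b$ satisfies

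$$\frac b2\|v\|_2^2+\frac{\rho^2}{2b}\le\rho\|v\|_2+\epsilon d.$$

Indeed, take the least grid point that is at least $\rho/\|v\|_2$, or the last grid point if there is none.

Thus Eq. 16 is at most $\max_b\{F_b(\mathbf m)-\rho^2/(2b)\}+\epsilon d$. By Lemma 5, this finite maximum commutes with expectation up to $o(d)$. Eq. 17 now gives $B\ge\mathcal G(\nu)-\epsilon d-o(d)$.

### D.3 UPPER BOUND

The function $\mathcal G/d$ is continuous in $W_2$, with a modulus independent of the instance. This follows from Eq. 16, Lemma 6 applied to half the difference of two coupled vectors, and $|\gamma(\nu)-\gamma(\nu')|\le W_2(\nu,\nu')$.

Take any sequence of laws $\nu$. Write $\nu$ as the law of $\Gamma(g)$, with $\Gamma$ odd and nondecreasing. Convolving $\Gamma$ with $\mathcal N(0,\epsilon^2)$ moves $\nu$ by $O(\sqrt\epsilon)$ in $W_2$. By continuity, we may assume that $\Gamma'$ and $\Gamma''$ are bounded in terms of $\epsilon$ alone. Monotone coupling and Gaussian integration by parts give $\gamma:=\gamma(\nu)=\mathbb E\Gamma'(g)$.

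Apply Lemma 11 to $U$. By Eq. 11, $\tilde U_i=J(\psi_i)$, where

$$J(\psi)=\mathbb E_\varphi\,\psi'\big(\arg\min(\varphi+\psi)\big).$$

The functional $J$ changes sign under reflection. With an independent standard Gaussian $g_0$, put

$$s^2=\frac{\mathbb E\|\tilde U\|_2^2}d,\qquad S=\sqrt{s^2+\epsilon^2},\qquad Z=\frac1S\Big(\epsilon g_0-\sum_{\psi\in\Pi}J(\psi)\Big).$$

Then $Z\to\mathcal N(0,1)$ in $W_2$. Construct $Z_i$ from $\Pi_i$ in the same way, with independent Gaussians, and now let $\mathbf m=(\Gamma(Z_i))_i$. Its entries are i.i.d., and $Z_i$ is independent of $\tilde U_i$. We have

$$\begin{aligned}
-d\,\mathbb E[h\,\Gamma(Z)]&=-\sum_i\mathbb E\big[U_i\,\Gamma(Z_i-\tilde U_i/S)\big]\\
&=-\mathbb E\langle U,\mathbf m\rangle+\frac1S\sum_i\mathbb E\tilde U_i^2\;\mathbb E\Gamma'(Z)+o(d)\\
&=-\mathbb E\langle U,\mathbf m\rangle+\gamma d\,s^2/S+o(d).
\end{aligned}$$

The first line is Eq. 12. For the second, write $\Gamma(Z_i)-\Gamma(Z_i-\tilde U_i/S)=\tilde U_i\Xi_i/S$. Here $\Xi_i$ is bounded and $|\Xi_i-\Gamma'(Z_i)|\le C_\epsilon\min\{1,|\tilde U_i|\}$. The first bound of Lemma 11 lets us replace $U_i\tilde U_i$ by $\tilde U_i^2$. The second lets us replace $\Xi_i$ by $\Gamma'(Z_i)$.

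Now insert $r^*(h)\ge-h\Gamma(Z)-r(\Gamma(Z))$ into Eq. 13. Use $s^2/S\ge s-\epsilon$ and $ds\ge\sqrt d\,\mathbb E\|U\|_2-o(d)$. This gives

$$B\le\mathbb E\big[\langle U,\mathbf m\rangle-f^*(U)-\gamma\sqrt d\,\|U\|_2\big]+d\,\mathbb Er(\Gamma(Z))+\epsilon d+o(d).$$

The law of $\Gamma(Z)$ is within $o(1)$ of $\nu$. By Eq. 16 and continuity, $B\le\mathcal G(\nu)+\epsilon d+o(d)$. Letting $\epsilon\to0$ completes the proof. □

## E PROOFS OF THE COROLLARIES

*Proof of Corollary 3.* The Gaussian width of $Y$ is at most $\sqrt{d_G}=O(\sqrt d)$. Hence a fixed positive multiple of $f(x)=-\sqrt d\min_{y\in Y}\langle y,x\rangle$ satisfies Eq. 2. Theorem 2 with $\lambda=0$, Eq. 16 and the symmetry of $\nu$ give

$$\operatorname{margin}=\sup_\nu\mathbb E\min_{y\in Y}\|y\|_2\Big(\gamma(\nu)-\frac{\langle y,\mathbf m\rangle}{\sqrt d\,\|y\|_2}\Big)+o(1).$$

Let $H$ be the minimum of the bracket over $y$. The displayed minimum lies between $cH$ and $H$. By Lemma 5, $\mathbb E|H-\mathbb EH|=O(d^{-1/2})$ uniformly in $\nu$. This proves the two-sided bound.

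For part 1, let $m=\operatorname{clip}_{[-1,1]}(g/M)$. Then $\gamma=\Pr(|g|\le M)/M$. By contraction, the expected maximum in $\Delta$ is at most $\sqrt{d_G}/M$. Hence

$$\Delta\ge\frac{\Pr(|g|\le M)-\sqrt{1-\beta}}M,$$

which is positive for large $M$.

For part 2, fix $t>0$, let $D=d^2$, and take

$$Y=\Big\{\tfrac12\big(D^{-1/2}\mathbf 1+z\big):\ \|z\|_\infty\le t\sqrt d/D\Big\}.$$

All its vectors have norm $1/2+o(1)$, and $\sqrt d\,Y$ is spread. For a fixed $\nu$, the expected maximum in $\Delta$ is $t\sqrt d\,\mathbb E|m|+o(\sqrt d)$.

The statistical dimension is within one of the squared Gaussian width of the cone's unit vectors (Amelunxen et al., 2014). The same calculation therefore gives $d_G=(2/\pi+o(1))t^2d$. Choosing $m=\operatorname{sign}(g)\mathbf 1\{|g|>t\}$ gives $\Delta\ge\mathbb E(|g|-t)_+-o(1)$. Now take $t$ large. □

*Proof of Corollary 4.* For part 1, decrease $\epsilon$ so that $1/\epsilon$ is an integer, and use $R,\eta,T$ from Lemma 8. Each client clips every entry of each record's latent subgradient to $[-R,R]$. Its sum then has add/remove sensitivity $R\sqrt d$. It adds Gaussian noise with standard deviation $CR\sqrt{dT\log(1/\delta_p)}/\varepsilon_p$. Gaussian composition gives the privacy claim.

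The server adds the messages, divides by $n$, and adds $\lambda\theta^t$ to form $q^t$. By Lemma 7, clipping contributes at most $\epsilon d$ in $\ell_1$. The averaged noise has Euclidean norm $o(\sqrt d)$ in probability. Lemma 8 therefore applies.

For part 2, Lemma 5 gives $\log\mathbb Ee^{t(\mathbb E\Phi-\Phi)}\le Cdt^2$. By the variational formula for relative entropy, the expected improvement under the selected law is at most $I/t+Cdt$ for every $t>0$. Optimize over $t$. □
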